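# The Limit as $p\to1$ of Best $L_p$ Approximations from Subspaces of Finite Codimension: Tame Data and Splines

Claude

*Autonomous unpublished manuscript*

Fischer proved that best discrete linear $L_p$ approximations converge as $p\to1$. We consider subspaces of finite codimension on a compact set in $\mathbb R^d$, where the $L_1$ solutions are measures and may all be singular. The $L_p$ residuals are shown to converge weak\* whenever the set and the bounded functions defining the subspace are definable in $\mathbb R_{\mathrm{an},\exp}$. In a strongly log-convex Denjoy–Carleman class on a cube, convergence holds for all data if and only if the class is quasianalytic. The limit is characterized by a minimization problem on the set of $L_1$ solutions in two cases: for $W_p^k$ spline interpolation at distinct points, and for $C^2$ data admitting a dual solution whose extremal points are interior and nondegenerate.

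## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be the closure of a nonempty bounded open set, and let $E$ be a Euclidean space. Let $a_1,\dots,a_n$ be bounded $E$-valued functions, linearly independent in $L_\infty(\Omega)$, and let $b\in\mathbb R^n$, $b\ne0$. For $1<p<\infty$ the problem

$$\min_{r}\|r\|_p\qquad\text{s.t.}\quad Ar:=\Big(\int_\Omega a_i\cdot r\,dx\Big)_{i=1}^n=b \tag{1.1}$$

has a unique solution $r_p$. If $y\in L_\infty$ and $Ay=b$, then $y-r_p$ is the best $L_p$ approximation to $y$ from the subspace $\ker A$ of codimension $n$. For $p=1$ the infimum need not be attained. If the $a_i$ are continuous, we denote by $M_1$ the set of measures $\sigma$ of least total variation with $A\sigma=b$, and call them the $L_1$ solutions. In general there are many.

On a finite set every subspace has finite codimension. For this case Fischer [12] proved that $r_p$ converges, as $p\to1$, to the $L_1$ solution minimizing $\sum|r_j|\ln|r_j|$. He used duality and Descloux's theorem [7] on the limit $p\to\infty$. Landers and Rogge [16] had obtained the same selection principle on general measure spaces, when there are $L_1$ solutions which are functions of sufficient integrability. In (1.1) this assumption often fails. For example, if the $a_i$ are real analytic on a cube and their span contains no nonzero constant, then every element of $M_1$ is singular.

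The classical instance of (1.1) is interpolation with least $\|s^{(k)}\|_p$. Chui, Smith and Ward [4] proved de Boor's conjecture that these $W_p^k$ splines converge to Favard's solution as $p\to\infty$. The solutions for $p=1$ are studied in [6, 13, 19], and the problems with $p\ge1$ are treated numerically in [2]. To our knowledge, convergence as $p\to1$ has not been established for general data. For $n=1$ the function $|r_p|$ is a multiple of $|a_1|^{1/(p-1)}$, and Laplace's method applies [1, 15]. For $n>1$ the function raised to this power itself depends on $p$, and changes of size $p-1$ in it affect the limit.

In this paper we obtain the following results.

1. If $\Omega$ and the $a_i$ are definable in the sense of Section 3, then $r_p\,dx$ converges weak\* (Theorem 3.1). No uniqueness or nondegeneracy is assumed. This covers analytic functions on a cube, piecewise polynomials on polyhedra, and bounded functions built from these with $\exp$ and $\ln$.
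2. In a strongly log-convex Denjoy–Carleman class on a cube, convergence for all data is equivalent to quasianalyticity (Theorem 3.2). In particular, it fails for some $C^\infty$ data.
3. For $k\ge2$ and arbitrary values at distinct points, the $W_p^k$ splines converge. The limit is found by minimizing over $M_1$ first the singular mass and then $\int|\rho|\ln|\rho|$, where $\rho$ is the density of the absolutely continuous part (Theorem 4.3).
4. For real $C^2$ data admitting a dual solution whose extremal points are interior and nondegenerate, the limit minimizes Fischer's function plus a curvature term (Theorem 5.1).

As in [12], we work with the dual problem. The main idea for the first result is that $r_p$ is determined, up to a small error in $L_1$, by any dual vector whose objective value is within a fixed factor $1+\delta$ of the optimum, uniformly as $p\to1$. Such vectors can be chosen along a curve which does not oscillate.

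Throughout, $p\to1$ means $p\downarrow1$, and $1/p+1/q=1$. We write $c'a=\sum c_ia_i$ and put $0\ln0=0$.

## 2. The Dual Problem

Let $V$ be the span of the $a_i$, and define $\ell(c'a)=c'b$. Let $w_p$ be the infimum in (1.1), for $1\le p<\infty$. The norm $\beta\mapsto\inf\{\|r\|_p\mid Ar=\beta\}$ on $\mathbb R^n$ has the dual norm $c\mapsto\|c'a\|_q$. Hence

$$w_p=\max\{\ell(v)\mid v\in V,\ \|v\|_q\le1\}. \tag{2.1}$$

For $p>1$ the maximizer $v_q$ is unique, and equality in Hölder's inequality gives

$$r_p=w_p|v_q|^{q-2}v_q. \tag{2.2}$$

Equivalently, $v_q/w_p$ solves

$$\min_{v\in V}\|v\|_q^q\qquad\text{s.t.}\quad\ell(v)=1. \tag{2.3}$$

For $p=1$ the maximizers in (2.1) form a compact convex set $V_1$. We call its elements dual solutions.

**Lemma 2.1.** (i) *As $p\to1$ we have $w_p\to w_1$ and $\|r_p\|_1\to w_1$. Moreover, $\|v_q\|_\infty\to1$, and all cluster points of $v_q$ lie in $V_1$.*

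(ii) *Let the $a_i$ be continuous and $v\in V_1$. A measure $\sigma$ with $A\sigma=b$ belongs to $M_1$ if and only if $\sigma=v|\sigma|$. In this case $\|\sigma\|=w_1$ and $|v|=1$ on $\operatorname{supp}\sigma$. If $r_p\,dx\to\sigma$ weak\* along a sequence $p\to1$, then $\sigma\in M_1$ and $|r_p|\,dx\to|\sigma|$ along that sequence.*

*Proof.* (i) By Dini's theorem, $|\Omega|^{-1/q}\|v\|_q$ increases to $\|v\|_\infty$ uniformly on the unit sphere of $V$. Combine this with (2.1) and $w_1\le\|r_p\|_1\le|\Omega|^{1/q}w_p$.

(ii) If $A\sigma=b$, then $w_1=\int v\cdot d\sigma\le\|\sigma\|$, with equality exactly when $\sigma=v|\sigma|$. By (i), weak\* cluster points $\sigma$ of $r_p\,dx$ exist, and they satisfy $A\sigma=b$ and $\|\sigma\|\le w_1$. Any corresponding cluster point of $|r_p|\,dx$ dominates $|\sigma|$ and has the same mass, so it equals $|\sigma|$. ∎

For $v\in V$, $v\neq0$, put

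$$\nu_q(v)=|v|^{q-1}v/\|v\|_q^q.$$

This function has $L_1$ norm one and is unchanged when $v$ is multiplied by a positive number.

**Lemma 2.2.** (i) *$\|r_p-w_1\nu_q(v_q)\|_1\to0$ as $p\to1$.*

(ii) *Let $q\ge2$. If $v$ is feasible for (2.3), with objective value at most $1+\delta$ times the minimum, then*

$$\|\nu_q(v)-\nu_q(v_q)\|_1\le3\sqrt\delta .$$

*Proof.* (i) By (2.2),
$$|r_p/w_p-\nu_q(v_q)|=|v_q|^{q-1}\big|1-|v_q|\big|.$$
This is at most $1/q$ where $|v_q|\le1$, and at most $|v_q|^q(\|v_q\|_\infty-1)$ elsewhere. Now use Lemma 2.1(i).

(ii) Let $s=q/2$, and let $Tx=|x|^{s-1}x$ be the Mazur map. We first prove the Clarkson-type inequality

$$\Big|\frac{x+y}2\Big|^q\le\Big|\frac{Tx+Ty}2\Big|^2,\qquad x,y\in E. \tag{2.4}$$

Write $|x|=\alpha$, $|y|=\beta$ and $x\cdot y=(2\theta-1)\alpha\beta$ with $0\le\theta\le1$. The left side of (2.4) is

$$\Big[\theta\Big(\frac{\alpha+\beta}2\Big)^2+(1-\theta)\Big(\frac{\alpha-\beta}2\Big)^2\Big]^s .$$

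By the convexity of $t^s$ and the inequality $|\alpha-\beta|^s\le|\alpha^s-\beta^s|$, it is at most

$$\theta\Big(\frac{\alpha^s+\beta^s}2\Big)^2+(1-\theta)\Big(\frac{\alpha^s-\beta^s}2\Big)^2,$$

which is the right side.

Put $\tilde v=w_pv$. Then $\|v_q\|_q=1$ and $1\le\|\tilde v\|_q^q\le1+\delta$. Optimality also gives $\|(v_q+\tilde v)/2\|_q\ge1$. From (2.4) and the parallelogram law,

$$\|Tv_q-T\tilde v\|_2^2\le2+2(1+\delta)-4=2\delta .$$

Let $\xi=Tv_q$ and $\eta=T\tilde v/\|T\tilde v\|_2$. Since $\eta$ is the projection of $T\tilde v$ onto the unit ball of $L_2$, we have $\|\xi-\eta\|_2\le\sqrt{2\delta}$. Finally, $\nu_q(v_q)=|\xi|\xi$, $\nu_q(v)=|\eta|\eta$, and
$$\big||\xi|\xi-|\eta|\eta\big|\le(|\xi|+|\eta|)\,|\xi-\eta|.$$
The Cauchy–Schwarz inequality gives the bound $2\sqrt{2\delta}\le3\sqrt\delta$. ∎

## 3. Existence of $\lim_{p\to1}r_p$

Fix a polynomially bounded o-minimal expansion $\mathcal P$ of the real field in which $\exp|_{[0,1]}$ is definable. *Definable* will mean definable, with parameters, in $(\mathcal P,\exp)$. This structure is again o-minimal [10]. The main example is $\mathcal P=\mathbb R_{\mathrm{an}}$, generated by the analytic functions restricted to compact cubes, for which $(\mathcal P,\exp)=\mathbb R_{\mathrm{an},\exp}$ [9].

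We use three standard facts from [8]: cell decomposition, definable choice, and the existence of a limit at $+\infty$ for every bounded definable function of one variable.

We also need the following estimate, which is proved in the Appendix as Lemma A.2. Let $f(t,x)\ge0$ be definable, with $f(t,\cdot)$ bounded and of bounded support for each $t$. Then for every $\delta>0$ there is a definable $G$ such that

$$(1+\delta)^{-1}G(t)\le\int f(t,x)\,dx\le(1+\delta)G(t)\qquad\text{for all }t. \tag{3.1}$$

**Theorem 3.1.** *Let $\Omega$ and $a_1,\dots,a_n$ be definable. Then*

$$\lim_{p\to1}\int_\Omega h\cdot r_p\,dx$$

*exists for every bounded definable $h:\Omega\to E$. In particular, $r_p\,dx$ converges weak\* to a measure $\sigma^*$. If the $a_i$ are also continuous, then $\sigma^*\in M_1$ and $|r_p|\,dx\to|\sigma^*|$.*

*Proof.* Assume $|h|\le1$, and fix $0<\delta\le1$. The function $|c'a(x)|^q$, extended by zero outside $\Omega$, is definable in $(c,q,x)$ for $q\ge2$. Let $G(c,q)$ approximate its integral as in (3.1). For each $q$ the infimum of $G(c,q)$ on $\{c'b=1\}$ is positive. By definable choice there is a definable curve $c(q)$ on this hyperplane such that $G(c(q),q)$ is at most $1+\delta$ times the infimum.

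Put $\hat v_q=c(q)'a$. Its objective value in (2.3) is at most $(1+\delta)^3\le1+7\delta$ times the minimum. By Lemma 2.2,

$$\limsup_{p\to1}\|r_p-w_1\nu_q(\hat v_q)\|_1\le3w_1\sqrt{7\delta}. \tag{3.2}$$

Next consider

$$R(q)=1+\int h\cdot\nu_q(\hat v_q)\,dx=\frac{\int\big(|\hat v_q|^q+|\hat v_q|^{q-1}h\cdot\hat v_q\big)\,dx}{\int|\hat v_q|^q\,dx}.$$

Both integrands are nonnegative and definable in $(q,x)$, and $0\le R\le2$. For every $\eta>0$, (3.1) shows that $R$ is within a factor $(1+\eta)^2$ of a definable function. That function is bounded and hence has a limit. Therefore $\limsup R\le(1+\eta)^4\liminf R$, and so $R(q)$ converges.

By (3.2), the upper and lower limits of $\int h\cdot r_p\,dx$ differ by at most $6w_1\sqrt{7\delta}$. Since $\delta$ is arbitrary, they coincide. Polynomials are definable and dense in $C(\Omega;E)$, and $\|r_p\|_1$ is bounded. This gives weak\* convergence. The last assertion follows from Lemma 2.1(ii). ∎

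We now determine how much smoothness is needed. Let $M_0=1$, and let $M_j/j!$ be nondecreasing and log-convex. The Denjoy–Carleman class $C\{M\}$ on $[0,1]^d$ consists of the real functions $a$ which are smooth on a neighbourhood of the cube and satisfy
$$|\partial^\alpha a|\le CR^{|\alpha|}M_{|\alpha|}$$
there, for some $C,R$ and all $\alpha$. The class is quasianalytic if and only if $\sum M_{j-1}/M_j=\infty$.

**Theorem 3.2.** *Let $\Omega=[0,1]^d$, and let $M$ be as above. The measures $r_p\,dx$ converge weak\* for all $n$, all linearly independent $a_1,\dots,a_n\in C\{M\}$ and all $b\neq0$ if and only if $C\{M\}$ is quasianalytic.*

*Proof.* Rolin, Speissegger and Wilkie [17] proved that, in the quasianalytic case, the functions of $C\{M\}$ restricted to cubes are definable in a polynomially bounded o-minimal structure. The class contains $\exp$, so Theorem 3.1 applies.

Now let $\sum M_{j-1}/M_j<\infty$. It suffices to give an example with $d=n=b=1$, since further variables can be left unused.

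For small $\tau>0$ put $l_0=\tau$ and $l_j=\min(\tau,M_{j-1}/M_j)$. By [14, Theorem 1.3.5] there is a smooth probability density supported in $[0,\sum l_j]$ whose $j$th derivative is bounded by
$$2^j/(l_0\cdots l_j)\le C_\tau2^jM_j .$$
Also $\sum l_j\to0$ as $\tau\to0$. Convolution with these densities provides the cutoff functions used next.

For $k\ge1$ let $E_k$ consist of two closed intervals centred at $1/4$ and $3/4$, with radii $100^{-k}$ and $100^{-k}/10$. The longer one is on the left for even $k$ and on the right for odd $k$. Let $E_k'$ be obtained by doubling both radii. Choose $0\le\chi_k\le1$ with $\chi_k=0$ on $E_k$, $\chi_k=1$ outside $E_k'$, and $|\chi_k^{(j)}|\le C_k2^jM_j$. We take

$$a=1-\sum_k\epsilon_k\chi_k,\qquad0<\epsilon_k\le2^{-k-1}\min(1,1/C_k).$$

Then $a\in C\{M\}$ and $1/2\le a\le1$. By (2.2), $r_p/\|r_p\|_1$ is the probability density proportional to $a^{q-1}$.

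Suppose $\epsilon_1,\dots,\epsilon_k$ have been chosen. The function $1-\sum_{j\le k}\epsilon_j\chi_j$ equals $1$ on $E_k$ and is at most $1-\epsilon_k$ outside $E_k'$. Hence, for some $q_k>k$, its normalized $(q_k-1)$th power gives mass greater than $3/4$ to the half of $[0,1]$ containing the longer interval. We require all later $\epsilon_j$ to be so small that this remains true for $a$.

Thus the mass of $[0,1/2]$ does not converge. By Lemma 2.1(ii) all cluster points are supported on $\{a=1\}=\{1/4,3/4\}$, so there is no weak\* limit. ∎

## 4. Characterization of the Limit for Spline Interpolation

Let $k\ge2$, $t_1<\dots<t_{n+k}$ and $\Omega=[t_1,t_{n+k}]$. Prescribe real values at the $t_i$. We exclude the trivial case in which they come from a polynomial of degree less than $k$. Let $s_p\in W_p^k(\Omega)$ be the interpolant with least $\|s^{(k)}\|_p$.

By the Peano formula for divided differences, $r_p=s_p^{(k)}$ solves (1.1), where $a_i=B_i$ is the normalized B-spline of order $k$ with support $[t_i,t_{i+k}]$. We use the Schoenberg–Whitney theorem in the form given in [3]: for $i_1<\dots<i_m$ and $x_1<\dots<x_m$, the matrix $(B_{i_\mu}(x_j))$ is nonsingular if and only if $B_{i_j}(x_j)>0$ for all $j$.

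Take a countable base of open sets. For each basic set charged by some $L_1$ solution, choose such a solution, and form a convex combination $\bar\sigma\in M_1$ of these with positive weights. By Lemma 2.1(ii) there is no cancellation. Hence $S=\operatorname{supp}\bar\sigma$ contains the support of every $L_1$ solution.

Call $C\subset S$ a *circuit* if the vectors $a(x)=(B_i(x))_{i=1}^n$, $x\in C$, form a minimal linearly dependent family.

**Lemma 4.1.** *Every circuit $C$ lies in a nondegenerate closed interval $I_C$, with knots as endpoints, such that*

(i) *every $v\in V_1$ is identically $1$ or identically $-1$ on $I_C$;*

(ii) *every $u\in V$ vanishing on $C$ vanishes on $I_C$.*

*Proof.* Let $C=\{x_1<\dots<x_m\}$ and $v=\sum c_\mu B_\mu\in V_1$. Since $|v|=1$ on $S$, no $a(x_j)$ is zero, and so $m\ge2$. Let $N$ be the set of indices $\mu$ for which $B_\mu$ does not vanish identically on $C$.

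Suppose the $x_j$ could be matched to distinct B-splines positive at them. Exchanging inverted pairs would give an increasing matching, so the $a(x_j)$ would be independent. Hence, by Hall's marriage theorem, some subset of $C$ has fewer nonvanishing B-splines than points. This subset is dependent, so it is $C$. Since the rank is $m-1$, we get $|N|=m-1$.

A gap in $N$ would split $C$ into two parts with disjoint index sets, contrary to minimality. Thus $N=\{i+1,\dots,i+m-1\}$ for some $i$. Deleting either $x_m$ or $x_1$ leaves a nonsingular square matrix, and therefore

$$x_j>t_{i+j}\quad(j<m),\qquad x_j<t_{i+j+k-1}\quad(j>1). \tag{4.1}$$

Put $\tilde c_\mu=c_\mu$ for $\mu\in N$, $\tilde c_\mu=0$ otherwise, and $\tilde v=\sum\tilde c_\mu B_\mu$. Then

$$\tilde v'=\sum_{j=1}^md_j\tilde B_{i+j},$$

where the $\tilde B_\mu$ are the B-splines of order $k-1$, and $d_j$ is a positive multiple of $\tilde c_{i+j}-\tilde c_{i+j-1}$. Let
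$$K=\{j\mid t_{i+j}<x_j<t_{i+j+k-1}\}.$$
By (4.1), $K$ contains $2,\dots,m-1$.

For $j\in K$ all $B_\mu$ are differentiable at $x_j$; when $k=2$ this holds because $x_j$ is not a knot. The point $x_j$ is an interior extremum of $v$, and also of each $B_\mu$ with $\mu\notin N$. Hence $\tilde v'(x_j)=0$.

If $1\notin K$, then $x_1\ge t_{i+k}$, and $\tilde B_{i+1}$ vanishes at all $x_j$ with $j\in K$. If $m\notin K$, then $x_m\le t_{i+m}$, and the same holds for $\tilde B_{i+m}$. The Schoenberg–Whitney theorem for order $k-1$ now gives $d_j=0$ for $j\in K$.

It follows that the $c_\mu$, $\mu\in N$, have a common value. This value is nonzero because $v(x_1)\ne0$. So $d_1,d_m\ne0$, whence $1,m\notin K$ and
$$C\subset I_C:=[t_{i+k},t_{i+m}].$$
On $I_C$ the B-splines with indices in $N$ sum to one, and the others vanish. This proves (i). An element of $V$ vanishing on $C$ has zero coefficients on $N$, since the rank is $m-1$. This proves (ii). ∎

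Let $F$ be the union of all the $I_C$. It is a finite, possibly empty, union of closed knot intervals. Since $V_1$ is convex, all dual solutions agree on $F$ with one locally constant function $\varepsilon:F\to\{-1,1\}$.

**Lemma 4.2.** (i) *The set $S\setminus F$ has at most $n$ points, and all $\sigma\in M_1$ have the same restriction $\sigma_0$ to $\Omega\setminus F$.*

(ii) *Let $u\in V$ and $\sigma\in M_1$. If $\varepsilon u\le0$ on $F$ and $\int_Fu\,d\sigma=0$, then $u=0$ on $F$.*

*Proof.* (i) A point $x\in S\setminus F$ belongs to no circuit, so $a(x)$ is not in the span of $a(S\setminus\{x\})$. There are at most $n$ such points. For each of them some $u\in V$ equals $1$ at $x$ and $0$ on the rest of $S$. Thus $\sigma(\{x\})=\ell(u)$ for all $\sigma\in M_1$.

(ii) By (i), $\int_Fu\,d\bar\sigma=\int_Fu\,d\sigma=0$. Since $\bar\sigma=\varepsilon|\bar\sigma|$ on $F$, the function $u$ vanishes on $\operatorname{supp}(\bar\sigma|_F)=S\cap F$. This set contains every circuit, so Lemma 4.1(ii) applies. ∎

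**Theorem 4.3.** *The elements of $M_1$ whose singular part has least total variation are exactly those of the form $\sigma_0+\rho\,dx$. The problem*

$$\min\int|\rho|\ln|\rho|\,dx\qquad\text{s.t.}\quad\sigma_0+\rho\,dx\in M_1 \tag{4.2}$$

*has a unique solution $\rho^*$. It vanishes outside $F$ and equals $\varepsilon\exp(\varepsilon u^*)$ on $F$, for some spline $u^*\in V$. As $p\to1$,*

$$s_p^{(k)}\,dx\to\sigma_0+\rho^*\,dx\quad\text{weak*},$$

*and $s_p$ converges in $C^{k-2}(\Omega)$ to the interpolant with this $k$th derivative.*

*Proof.* If $F$ is empty, then $M_1=\{\sigma_0\}$, and weak\* convergence follows from Lemma 2.1. Assume $F\ne\emptyset$.

Put $z_q=w_p^{1/(q-1)}v_q$, so that $r_p=|z_q|^{q-1}\operatorname{sgn}z_q$. Take a sequence $p\to1$ along which $r_p\,dx\to\sigma\in M_1$ and $z_q\to v\in V_1$. Set

$$u_q=(q-1)(z_q-v)\in V,\qquad\Lambda_q=\max\big(1,\max_F|u_q|\big).$$

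After passing to a subsequence, $\Lambda_q$ has a limit in $[1,\infty]$, and $u_q/\Lambda_q\to u$ uniformly on $F$ for some $u\in V$.

Extend $\varepsilon$ as a locally constant function to a small neighbourhood $W$ of $F$ on which $\varepsilon v>1/2$. Put $y_q=(q-1)(\varepsilon z_q-1)$ on $W$. Then $y_q=\varepsilon u_q$ on $F$, and for large $q$

$$1+y_q\le|r_p|=\Big(1+\frac{y_q}{q-1}\Big)^{q-1}\le e^{y_q}\qquad\text{on }W. \tag{4.3}$$

In particular, $\int_Wy_q^+\,dx$ is bounded.

We may assume that each component of $W\setminus F$ lies in one knot interval and adjoins exactly one boundary point $t$ of $F$. Since the knots are simple, on this component

$$y_q=P_q+\Gamma_q|x-t|^{k-1},$$

where $P_q$ is the polynomial which represents $y_q$ on the adjacent knot interval of $F$. The polynomials $P_q/\Lambda_q$ converge. The bound on $\int y_q^+$ therefore forces $\Gamma_q\le C\Lambda_q$ for a constant $C$. Consequently there is a bounded continuous function $\psi$ on $W$, equal to $\varepsilon u$ on $F$, such that

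$$y_q\le\Lambda_q\big(\psi+o(1)\big)\qquad\text{uniformly on }W. \tag{4.4}$$

Suppose $\Lambda_q\to\infty$. Then $\max_F|u|=1$, and the bound on $\int y_q^+$ gives $\varepsilon u\le0$ on $F$. By (4.3) and (4.4), $r_p\to0$ uniformly near each point of $F$ at which $u\neq0$. Hence $\int_Fu\,d\sigma=0$, which contradicts Lemma 4.2(ii).

Thus $\Lambda_q$ has a finite limit, and $u_q\to u^*$ uniformly on $F$ for some $u^*\in V$. By (4.3) and (4.4), $r_p$ is uniformly bounded on $W$ and converges uniformly on $F$ to $\rho^*=\varepsilon\exp(\varepsilon u^*)$. Putting $\rho^*=0$ outside $F$, we obtain $\sigma=\sigma_0+\rho^*dx$. Together with Lemma 4.2(i), this proves the assertion about singular parts.

Any $\rho$ feasible for (4.2) vanishes outside $F$ and equals $\varepsilon|\rho|$ on $F$. By strict convexity, on $F$ we have

$$|\rho|\ln|\rho|-|\rho^*|\ln|\rho^*|\ge(1+\varepsilon u^*)(|\rho|-|\rho^*|)=(v+u^*)(\rho-\rho^*),$$

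with equality only where $\rho=\rho^*$. The right side has integral zero, because $v+u^*\in V$. So $\rho^*$ is the unique solution of (4.2), and all cluster points coincide.

Finally, $s_p$ differs from
$$\frac1{(k-1)!}\int(x-y)_+^{k-1}r_p(y)\,dy$$
by a polynomial of degree less than $k$. The integral converges in $C^{k-2}$ by weak\* convergence. The polynomial then converges by the interpolation conditions. ∎

## 5. Characterization of the Limit for Isolated Extremal Points

In this section the $a_i$ are real, continuous on $\Omega$ and $C^2$ in its interior. They need not be definable. We assume:

(H) *Some $\bar v\in V_1$ has $|\bar v|=1$ only at finitely many points. These points are interior, and the Hessian of $\bar v$ is nonsingular at each of them.*

Let $x_1,\dots,x_m$ be the points at which $|v|=1$ for all $v\in V_1$. By convexity, $\varepsilon_j=v(x_j)$ does not depend on $v\in V_1$. The matrices
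$$H_j(v)=-\varepsilon_j\nabla^2v(x_j)$$
are positive semidefinite. By Lemma 2.1(ii), $M_1$ consists of the measures $\sum\varepsilon_js_j\delta_{x_j}$ with $s$ in the polytope

$$\Sigma=\Big\{s\in\mathbb R^m\ \Big|\ s\ge0,\ \sum_j\varepsilon_js_ja(x_j)=b\Big\}.$$

On $\Sigma$ we have $\sum s_j=w_1$. Omitting the terms with $s_j=0$, define

$$f(s)=\sum_js_j\ln s_j+\frac12\max_{v\in V_1}\sum_js_j\ln\det H_j(v). \tag{5.1}$$

The first sum is the function used in [12].

**Theorem 5.1.** *Under (H), $f$ has a unique minimizer $s^*$ on $\Sigma$, and*
$$r_p\,dx\to\sum_j\varepsilon_js_j^*\delta_{x_j}\quad\text{weak*}.$$
*Moreover, with $\tau=p-1$,*

$$w_p^p=w_1-\tfrac12dw_1\,\tau\ln(2\pi\tau)+\tau f(s^*)+o(\tau).$$

*Proof.* Let $V^\circ$ consist of those $v\in V_1$ for which $|v|=1$ only at $x_1,\dots,x_m$ and all $H_j(v)$ are positive definite. Averaging $\bar v$ with finitely many dual solutions removes its other extremal points, so $V^\circ\ne\emptyset$. A proper convex combination of an element of $V_1$ and an element of $V^\circ$ lies in $V^\circ$.

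The maximum in (5.1) is attained, by upper semicontinuity. By the preceding remarks it is finite and equals the supremum over $V^\circ$. It is therefore a supremum of linear functions of $s$. Hence $f$ is lower semicontinuous and strictly convex, and $s^*$ exists and is unique. Put

$$\Delta(p)=(w_p^p-w_1)/\tau+\tfrac12dw_1\ln(2\pi\tau).$$

*Lower bound.* Suppose $r_p\,dx\to\sum\varepsilon_js_j\delta_{x_j}$ along a sequence. Partition $\Omega$ into Borel sets $\Omega_j$, each containing a neighbourhood of $x_j$, and put $s_j(p)=\int_{\Omega_j}|r_p|$. Then $s_j(p)\to s_j$ and $\sum s_j(p)\ge w_1$.

Let $v\in V^\circ$. We use $t^p\ge t+\tau t\ln t$, the inequality $w_1\le\int|v||r_p|$, and Jensen's inequality, to get

$$\frac{w_p^p-w_1}\tau\ge\int|r_p|\Big(\ln|r_p|+\frac{1-|v|}\tau\Big)dx\ge\sum_js_j(p)\ln\frac{s_j(p)}{Z_j}.$$

Here, by Laplace's method,

$$Z_j=\int_{\Omega_j}e^{-(1-|v|)/\tau}dx=(2\pi\tau)^{d/2}\big(\det H_j(v)\big)^{-1/2}(1+o(1)).$$

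Since $-\ln(2\pi\tau)>0$ for small $\tau$, passing to the limit and taking the supremum over $V^\circ$ gives

$$\liminf\Delta(p)\ge f(s) \tag{5.2}$$

along the sequence.

*Upper bound.* Let $v^*$ attain the maximum in (5.1) for $s=s^*$. In the rest of the proof, sums run over those $j$ with $s_j^*>0$. For these $j$ the matrix $H_j^*=H_j(v^*)$ is positive definite. Differentiating at $v^*$ in the direction $v-v^*$ yields

$$\sum s_j^*\operatorname{tr}\big((H_j^*)^{-1}H_j(v)\big)\le dw_1\qquad\text{for all }v\in V_1. \tag{5.3}$$

Let $\gamma=\sum\varepsilon_js_j^*\gamma_j$, where $\gamma_j$ is the Gaussian density with mean $x_j$ and covariance $\tau(H_j^*)^{-1}$, restricted to a fixed ball about $x_j$. The balls are taken disjoint and interior to $\Omega$. Direct integration gives

$$\|\gamma\|_p^p=w_1+\tau\Big[f(s^*)-\tfrac12dw_1\big(1+\ln(2\pi\tau)\big)\Big]+o(\tau). \tag{5.4}$$

Taylor's formula gives $A\gamma=b+\tau e+o(\tau)$, where

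$$e_i=\tfrac12\sum\varepsilon_js_j^*\operatorname{tr}\big((H_j^*)^{-1}\nabla^2a_i(x_j)\big).$$

By (5.3), $-c'e\le dw_1/2$ whenever $c'a\in V_1$. Hence, by (2.1), the norm $\beta\mapsto\inf\{\|r\|_1\mid Ar=\beta\}$ has directional derivative at most $dw_1/2$ at $b$ in the direction $-e$. The infimum may be taken over bounded $r$, since $L_\infty$ is dense in $L_1$ and is mapped onto $\mathbb R^n$ by $A$. So for each $\eta>0$ there are $\theta>0$ and a bounded $\rho$ with

$$A\rho=b-\theta e,\qquad\|\rho\|_1\le w_1+\theta(dw_1/2+\eta).$$

The function $(1-\tau/\theta)\gamma+(\tau/\theta)\rho$ has moments $b+o(\tau)$. It becomes feasible for (1.1) after a correction of uniform norm $o(\tau)$. By convexity,

$$w_p^p\le\|\gamma\|_p^p+\tau(dw_1/2+\eta)+o(\tau).$$

With (5.4), and since $\eta$ is arbitrary, this gives $\limsup\Delta(p)\le f(s^*)$.

Comparison with (5.2) shows that every cluster point has $s=s^*$, and that $\Delta(p)\to f(s^*)$. ∎

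## 6. Remarks and Examples

If $\Omega=[0,m]$ and the $a_i$ are constant on each interval $(j-1,j)$, then so is $r_p$, by (2.2). Theorem 3.1 therefore contains the convergence statement of [12]. It also applies to finitely many prescribed Fourier coefficients in any dimension, and to minimum norm controls of a controllable linear system with constant coefficients on a bounded time interval. We have not obtained a description of the limit valid for all definable data.

Theorem 3.1 has the following consequence for Chebyshev approximation.

**Corollary 6.1.** *Let $\Omega$ be definable, and let $g_1,\dots,g_{n-1},g$ be linearly independent, continuous, definable real functions. Let $e_q$ be the error of the best $L_q$ approximation to $g$ from the span $U$ of the $g_i$. As $q\to\infty$, the measures*
$$|e_q|^{q-1}\operatorname{sgn}e_q\,dx\Big/\int|e_q|^{q-1}dx$$
*converge weak\*. The limit $\sigma$ has norm one, annihilates $U$, and satisfies $\int g\,d\sigma=\operatorname{dist}_\infty(g,U)$.*

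*Proof.* Take $a=(g_1,\dots,g_{n-1},g)$ and $b=(0,\dots,0,1)'$. Then $e_q$ solves (2.3), the measures are $r_p\,dx/\|r_p\|_1$, and $\operatorname{dist}_\infty(g,U)=1/w_1$. ∎

The corollary does not assert that the functions $e_q$ converge.

For a first example, take $k=2$ and $n\ge2$ in Section 4, with strictly convex data, so that all $b_i>0$. The broken line interpolant gives the $L_1$ solution $\sum b_i\delta_{t_{i+1}}$, with dual solution $\sum B_i$. We may add a small constant density on $[t_2,t_{n+1}]$ and reduce the atoms accordingly. Hence $S=F=[t_2,t_{n+1}]$ and $\sigma_0=0$. The limit of $s_p$ is therefore a convex $C^1$ interpolant. Its second derivative is the exponential of a linear spline on $F$ and vanishes elsewhere.

For a second example, let $\Omega=[-1,1]\cup[2,4]$ and $b=(1,0)'$, and define $a_1,a_2$ by

$$a_1+ta_2=\begin{cases}1-(1+t)x^2/16,&x\in[-1,1],\\ 1-(1-t)(x-3)^2/2,&x\in[2,4].\end{cases}$$

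Here $V_1=\{a_1+ta_2\mid|t|\le1\}$, and $M_1$ consists of the probability measures $s_1\delta_0+s_2\delta_3$. The maximum in (5.1) is attained at $t=s_1-s_2$, and

$$f(s)=\tfrac32(s_1\ln s_1+s_2\ln s_2)-\tfrac12s_1\ln8+\tfrac12\ln2 .$$

Thus the limit is $\frac23\delta_0+\frac13\delta_3$. On every finite grid containing $0$ and $3$, with equal weights, the criterion of [12] selects $\frac12\delta_0+\frac12\delta_3$. So the continuous limit cannot be found by computing the discrete limits and then refining the grid.

## Appendix

Here we prove (3.1). Integrals of subanalytic families are described exactly in [5], but the integrands of Section 3 are not subanalytic in $q$. The argument below is a version with parameters of asymptotic integration in Hardy fields of finite rank, an idea taken from Rosenlicht [18]. We use two results of van den Dries and Speissegger.

(A) [10, Theorem B] With symbols for all $\mathcal P$-definable functions, $\exp$ and $\ln$, the structure $(\mathcal P,\exp)$ has quantifier elimination and a universal axiomatization. Consequently each definable function is given by terms on finitely many pieces, and the pieces are described by signs of terms.

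(B) [11] Let $\mathbb K$ be the field of those $\alpha$ for which $x^\alpha$ is $\mathcal P$-definable. Given finitely many $\mathcal P$-definable functions $G_j(y,z)$ with $z\in\mathbb R$, there is a finite $\mathcal P$-definable partition such that, on each piece,

$$G_j=|z-\theta(y)|^{\alpha_j}h_j(y)U_j(y,z),\qquad z\ne\theta(y),\quad|U_j-1|<\tfrac12 .$$

Here $\alpha_j\in\mathbb K$, and $\theta,h_j,U_j$ are $\mathcal P$-definable.

**Lemma A.1.** *Let $G_0,\dots,G_N$ be $\mathcal P$-definable functions of $(t,z)\in\mathbb R^s\times\mathbb R^N$. The set where none of them vanishes has a finite $\mathcal P$-definable partition such that, on each piece,*

$$\Big|\sum_{j=0}^N\lambda_j\ln|G_j(t,z)|-\kappa(t)\Big|\le C$$

*for some constant vector $\lambda\neq0$, some constant $C$ and some function $\kappa$.*

*Proof.* For $N=0$ take $\lambda_0=1$. For $N\ge1$ apply (B) in the variable $z_N$. On each piece choose independent vectors $\mu^1,\dots,\mu^N\in\mathbb K^{N+1}$ orthogonal to $(\alpha_j)$. Then $\sum_j\mu_j^i\ln|G_j|$ differs by a bounded amount from the logarithm of $\prod_j|h_j|^{\mu_j^i}$. These products are $N$ functions of $(t,z_1,\dots,z_{N-1})$, and they are $\mathcal P$-definable. The induction hypothesis gives a vector $\tilde\lambda\ne0$ on each smaller piece. Take $\lambda=\sum\tilde\lambda_i\mu^i$. ∎

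**Lemma A.2.** *Let $f:\mathbb R^s\times\mathbb R^d\to[0,\infty)$ be definable, with $f(t,\cdot)$ bounded and of bounded support for each $t$. For every $\delta>0$ there is a definable $G$ satisfying (3.1).*

*Proof.* The inequalities (3.1) can be integrated with respect to further variables. By Fubini's theorem and induction we may therefore assume $d=1$. Primes now denote derivatives in $x$. Undefined derivatives, quotients and logarithms are set equal to zero.

(1) By (A) we can write $f=Q(t,e_1,\dots,e_N)$. Here $e_1=x$, each later $e_i$ is the exponential or logarithm of $Q_i(t,e_1,\dots,e_{i-1})$, and $Q,Q_i$ are $\mathcal P$-definable. In the logarithmic case we may take $Q_i>0$.

Let $\mathcal E$ be the class of definable functions $h$ for which there is a $\mathcal P$-definable $H$ such that, for each $t$,
$$h(t,x)=H(t,e(t,x))\quad\text{for all but finitely many }x.$$
This class is closed under the field operations.

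It is also closed under differentiation. Indeed, take a $C^1$ cell decomposition for $H$, so that on each cell $H$ is the restriction of a $\mathcal P$-definable $C^1$ function on an open set. For fixed $t$, after removal of finitely many points, the curve $(t,e(t,x))$ is $C^1$ and stays locally in one cell. The chain rule gives
$$h'=\sum_iH_i(t,e)\,e_i'$$
with $\mathcal P$-definable $H_i$. Applying this successively to $Q_2,\dots,Q_N$ shows that all $e_i'\in\mathcal E$. Hence $h'\in\mathcal E$.

(2) Put $\varphi_0=1$ and $z_0=x$, and for $0\le j\le N$ define

$$g_j=f/\varphi_j,\qquad\varphi_{j+1}=g_j'/g_j,\qquad z_{j+1}=\ln|g_j| .$$

All $g_j$ belong to $\mathcal E$, say $g_j=G_j(t,e)$. On intervals where the functions involved are $C^1$ and nonzero,

$$f=g_jz_j',\qquad g_{j+1}'=f\,\varphi_{j+2}/\varphi_{j+1}. \tag{A.1}$$

Apply Lemma A.1 to $G_0,\dots,G_N$. This gives finitely many vectors $\lambda$. Choose $0<\eta<1$ such that each of them, with first nonzero entry $\lambda_j$, satisfies

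$$\sum_{i>j}|\lambda_i|\eta^{i-j}\le|\lambda_j|/2. \tag{A.2}$$

By cell decomposition it suffices to treat one definable family of open intervals $I=I(t)$ with the following properties:

- $f>0$ on $I$.
- All $g_j$ and $\varphi_j$ are $C^1$ in $x$ and of constant sign, possibly zero, and $g_j=G_j(t,e)$.
- If no $g_j$ vanishes, then $(t,e)$ stays in one piece of Lemma A.1.
- Each ratio $\rho_j=|\varphi_{j+2}/\varphi_{j+1}|$, $0\le j<N$, stays in one of the sets $[0,\eta)$, $[\eta,3]$, $(3,\infty)$.

(3) It is enough to find a factorization

$$f=gZ'\quad\text{on }I, \tag{A.3}$$

with $g$ and $Z$ definable, $g$ continuous and $Z$ of class $C^1$ in $x$, such that the oscillation of $\ln|g|$ on $I$ is bounded independently of $t$.

To see this, cut $I$ definably into a bounded number of points and intervals, on each of which $|g|$ varies by a factor of at most $1+\delta$. On such an interval $Z$ is monotone. The integral of $f$ is then within a factor $1+\delta$ of $(\inf|g|)\,|\Delta Z|$, where $\Delta Z$ is the difference of the one-sided limits at the endpoints. This quantity is finite and definable in $t$. Summing over the intervals gives $G$.

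(4) We obtain (A.3) in each of four cases.

*Case 1: some $\varphi_{j+1}$ vanishes.* For the least such $j$, the function $g_j$ is constant in $x$ and nonzero. Use $f=g_jz_j'$. In the remaining cases no $\varphi_j$ vanishes.

*Case 2: $\eta\le\rho_j\le3$ for some $j$.* By (A.1) we can take $g=\varphi_{j+1}/\varphi_{j+2}$ and $Z=g_{j+1}$.

*Case 3: $\rho_j>3$ for some $j$.* Use the strictly monotone function $z=z_j$ as the variable, and put $\omega=\varphi_j/\varphi_{j+1}$. Then $dg_j/dz=g_j/\omega$ and $g_{j+1}=g_j\omega$. By (A.1),
$$\frac{d\omega}{dz}=\frac{\varphi_{j+2}}{\varphi_{j+1}}-1,$$
so $|d\omega/dz|>2$. Since $\omega$ has no zero, $|\omega|$ is monotone. The endpoint $\zeta(t)$ of $z(I)$ towards which $|\omega|$ decreases is therefore finite, and $|\omega|\ge2|z-\zeta|$. For $Z=(z-\zeta)g_j$ we get

$$Z'=f\Big(1+\frac{z-\zeta}\omega\Big).$$

The last factor lies in $[\frac12,\frac32]$, which gives (A.3).

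*Case 4: $\rho_i<\eta$ for all $i$.* Let $\lambda$ and $C$ belong to the piece containing $(t,e)$, and let $\lambda_j$ be the first nonzero entry. The function $\Psi=\sum\lambda_i\ln|g_i|$ has oscillation at most $2C$ on $I$. By (A.2), its derivative $\Psi'=\sum\lambda_i\varphi_{i+1}$ has the sign of $\lambda_j\varphi_{j+1}$ and at least half its modulus. Hence $\ln|g_j|$ has oscillation at most $4C/|\lambda_j|$, and $f=g_jz_j'$ is the required factorization. ∎
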